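# Cross-Training under Ambiguity: How Many Skills Does a Float Nurse Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a hospital loses, in the distributionally robust nurse staffing model of Ryu and Jiang, if each float nurse is trained for at most $k$ units instead of all of them. We show that the relative loss is bounded independently of the numbers of units and nurses. It is governed by the ratio $\kappa$ of the largest to the smallest cost of a temporary nurse, and by the number $Q$ of known demand moments. For $Q=1$, we find the worst-case loss exactly when $k=1$, and up to universal constants for all $k$ and $\kappa$. For fixed $\kappa>1$, it is $\Theta(1/k^2)$ if $Q\le2$ and $\Theta(1/k)$ if $Q\ge3$. Chained pools and disjoint pools of bounded size do not share these guarantees. For $Q=1$ and fixed unit staffing, we also reduce pool design with training costs to a minimum-cost flow problem.

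## 1 Introduction

Hospitals use float pools to absorb surges in census and absence. Qualifying a nurse for another unit takes time, so few nurses can work everywhere. A planner therefore needs to know how many qualifications are enough.

Ryu and Jiang [1] proposed a distributionally robust nurse staffing (DRNS) model, in which only the supports and marginal moments of demand and attendance are known. They developed exact solution methods and observed, on systems of five and ten units, that sparse pools can match one fully flexible pool. Those experiments do not show whether the required training grows with the hospital.

We determine how the worst-case cost depends on the number of skills per nurse. The adversary in DRNS makes shortages occur together, which removes the usual benefit of risk pooling. Two benefits survive. A flexible nurse can leave a cheap shortage for an expensive one as conditions worsen. She can also be shared by units that each justify only a fraction of a nurse. We show that $\Theta(\varepsilon^{-1/2})$ skills are necessary and sufficient for a relative loss of $\varepsilon$ when means, or means and variances, are known. Once a third moment is known, the requirement rises to $\Theta(\varepsilon^{-1})$.

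### 1.1 Literature Review

The study of sparse flexibility goes back to Jordan and Graves [2]. With given capacities and demands of bounded variation, average degree $O(1/\varepsilon)$ captures a $1-\varepsilon$ share of fully flexible sales [3]. This improves to $O(\ln(1/\varepsilon))$ for large systems with independent or negatively associated demands [4, 5]. Designs have been compared over uncertainty sets in [6], and with unequal margins in [7]. Capacities and flexibility levels are chosen jointly, for a known distribution, in [8].

The closest idea is Van Mieghem's [9]. He showed for two products that flexibility can pay under perfect positive correlation if margins differ. We bound this effect for any number of units. To our knowledge, neither these bounds nor their dependence on the number of moments has appeared before.

We use several established tools. Comonotone worst cases for supermodular costs are classical [10, 11] and are used in robust optimization in [12, 13]; our Lemma 1 is an application. We also use systematic sampling [14], preemptive scheduling with deadlines [15, 16], Scarf's polynomial majorants [17], and the flow formulation of path covering [18]. Our contributions are as follows.

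1. For one moment, we find the exact worst-case value of cross-training and the order of the $k$-skill loss, with sharp constants in two limits (Theorems 1 and 2).
2. We prove that the rate is $1/k^2$ for two moments and $1/k$ for three or more, with integer staffing throughout (Theorem 3).
3. We show that chained and small disjoint pools have the same worst case as no cross-training, and we solve a pool design problem over all pool structures (Propositions 2 and 3).

Section 2 states the model and Section 3 the main results. Sections 4 and 5 treat practical structures and pool design, Section 6 evaluates the bounds, and Section 7 concludes. Proofs are in the appendices.

**Notation**: $[n]=\{1,\dots,n\}$ and $[x]_+=\max\{x,0\}$. A tilde marks a random variable. We write $f\asymp g$ if $f/g$ lies between two positive universal constants.

## 2 Nurse Staffing with a Skill Budget

There are $J$ units, and unit $j$ is staffed with $w_j$ unit nurses. A *roster* $y$ assigns $y_S\in\mathbb Z_+$ nurses to each nonempty pool $S\subseteq[J]$, and $|y|=\sum_Sy_S$. It is a *$k$-skill roster* if $y_S=0$ whenever $|S|>k$. A temporary nurse in unit $j$ costs $c_j>0$. Given attendance $(\tilde w,\tilde y)$ and demand $\tilde d$, the recourse cost is

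$$V=\min_{x,z\ge0}\Big\{\sum_jc_jx_j:\ x_j+\sum_{S\ni j}z_{Sj}\ge\tilde d_j-\tilde w_j\ \ \forall j,\quad\sum_{j\in S}z_{Sj}\le\tilde y_S\ \ \forall S\Big\}.$$

This program has integral optimal solutions [1, Lemma 1]. The ambiguity set $\mathcal D(w,y)$ contains all laws on integer vectors with $0\le\tilde w\le w$, $0\le\tilde y\le y$ and $d^L\le\tilde d\le d^U$ such that

$$\mathbb E[\tilde d_j^{\,q}]=\mu_{jq}\ \ (q\in[Q]),\qquad\mathbb E[\tilde w_j]=f_j(w_j),\qquad\mathbb E[\tilde y_S]=(1-A)y_S.$$

The DRNS objective is

$$Z(w,y)=\sum_jc^w_jw_j+\gamma|y|+\sup_{\mathbb P\in\mathcal D(w,y)}\mathbb E_{\mathbb P}[V].$$

**Assumption 1.** The vector $w$ ranges over a finite set, $c^w_j\ge0$, and $\mathcal D(w,y)\ne\emptyset$. All pools have the same wage $\gamma>0$ and absence rate $A$, and their sizes are uncapped.

The functions $f_j$ are arbitrary. Remark 1 covers pool absence rates that depend on staffing.

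Let $Z_k$ be the minimum of $Z(w,y)$ over $w$ and $k$-skill rosters. Let $Z_\infty$ be the minimum when only the pool $[J]$ is used. Thus $Z_1$ allows pool nurses but no cross-training. We study

$$\rho_Q(k,\kappa)=\sup Z_k/Z_\infty,$$

where the supremum is over all instances with $Q$ moments, $c_{\max}/c_{\min}\le\kappa$ and $Z_\infty>0$. Throughout, $L=\ln\kappa$.

For a known joint distribution, the analogous ratio is infinite. Suppose exactly one uniformly random unit lacks one nurse, $\gamma=1$, and every $c_j=J$. Full flexibility then costs $1$, while every $k$-skill roster costs at least $J/k$.

## 3 Value of Cross-Training: General Pool Structure

Fix $w$. A *request* is a pair $i=(j,l)$ with level $l\in[d^U_j]$. It has cost $c_i=c_j$ and is *active* when $\tilde d_j-\tilde w_j\ge l$. Let $\pi_i$ be the probability that it is active, and put $p_i=[\pi_i-A]_+$. The attainable vectors $\pi$ form a product of polytopes $\Pi=\prod_j\Pi_j$. Within a unit, $\pi_i$ is nonincreasing in the level.

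For a set $T$ of requests, let $\operatorname{sav}_y(T)$ be the largest total cost of a subset that the nurses of $y$ can fill simultaneously.

**Lemma 1.** *We have $Z(w,y)=\max_{\pi\in\Pi}\Phi(y,\pi)$, where*

$$\Phi(y,\pi)=\sum_jc^w_jw_j+\gamma|y|+\sum_ic_i\pi_i-\int_0^1\operatorname{sav}_y(\{i:p_i>u\})\,du.\tag{1}$$

*The function $\Phi$ is concave in $\pi$. If $Q=1$, one $\pi$ attains the maximum for every $y$.*

*Proof:* Appendix A. □

In particular, no pool structure costs less than $Z_\infty$.

A *ladder* $\Lambda$ is a sequence of requests with $c_1<\dots<c_n$ and $p_1\ge\dots\ge p_n>0$. With $c_0=p_{n+1}=0$, define

$$X(\Lambda)=\sum_ic_ip_i,\qquad B(\Lambda)=\sum_ic_{i-1}p_i,\qquad H(\Lambda)=X(\Lambda)-B(\Lambda).$$

A nurse who always fills the costliest active request of $\Lambda$ saves $H(\Lambda)$ in expectation. This is the area of the union of the rectangles $[0,c_i]\times[0,p_i]$.

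**Lemma 2.** *For one pool of $m$ nurses, the integral in (1) equals $\sum_\Lambda H(\Lambda)$ for some family of at most $m$ disjoint ladders.*

*Proof:* Appendix A. □

### 3.1 One Moment

The two lemmas reduce the case $Q=1$ to a single ladder. For $k=1$, the resulting extremal problem has a closed-form solution.

**Theorem 1.** *For every $\kappa\ge1$,*

$$\rho_1(1,\kappa)=\max_{n\ge2}\frac{n}{1+(n-1)\kappa^{-1/(n-1)}}.\tag{2}$$

*For $\kappa\le9$, this equals $2\kappa/(\kappa+1)$.*

*Proof:* Appendix B. □

Rounding the costs to $k$ values would give a loss of order $1/k$. The true loss is smaller, because a nurse with a long ladder leaves many shortages unfilled even under full flexibility.

**Theorem 2.** *Let $\kappa>1$.*

*(a) For $k\ge2$,*
$$\rho_1(k,\kappa)\le1+\frac4{27}\,\kappa^{2/(k-1)}\,\frac{L(L+3)}{(k-1)^2}.$$

*(b) For $k\ge1$, $\rho_1(k,\kappa)\le1+r$, where $r>1$ solves $r\ln r=L/k$.*

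*(c) Uniformly in $k$ and $\kappa$,*
$$\rho_1(k,\kappa)-1\asymp\begin{cases}L(1+L)/k^2,&k\ge L,\\[1mm](L/k)/\ln(eL/k),&k\le L.\end{cases}$$

*(d) If $L\to\infty$ and $k/L\to\infty$, then $\rho_1(k,\kappa)-1\sim\frac4{27}(L/k)^2$. If $L/k\to\infty$, then $\rho_1(k,\kappa)\sim(L/k)/\ln(L/k)$.*

*The lower bounds in Theorems 1 and 2 hold for every $Q$, even if only the average number of skills per nurse is limited to $k$.*

*Proof:* Appendix C. □

### 3.2 Higher Moments

For $Q\ge2$, the adversary can adapt the marginals to the roster. This does not affect the preceding bounds if nurses are divisible.

**Proposition 1.** *Allow real $y_S\ge0$ and $\tilde y_S\in[0,y_S]$. Let $\bar\rho$ be the value (2) with $k=1$, or a bound from Theorem 2(a) or (b). For every $Q$, some solution with a fractional $k$-skill roster costs at most $\bar\rho Z_\infty$. In particular, $Z_1\le\rho_1(1,\kappa)Z_\infty+J\gamma$.*

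*Proof:* Appendix F. □

For whole nurses, we treat nurses as machines and requests as jobs, with costs as deadlines. Fix $w$ and $m\ge1$. A vector of lengths $\lambda$ *fits* the deadlines $e$ if $0\le\lambda\le e$ and

$$\sum_i\big|[e_i-\lambda_i,e_i]\cap[0,t]\big|\le mt\qquad\forall t\ge0.\tag{3}$$

Define

$$G(\lambda)=\sum_jc^w_jw_j+\gamma m+\max_{\pi\in\Pi}\sum_i\big((c_i-\lambda_i)\pi_i+A\lambda_i\big).$$

**Lemma 3.** *If $\lambda$ fits the deadlines $c$ and has at most $(k-2)m/2$ positive entries, then some $k$-skill roster $y$ has $|y|\le m$ and $Z(w,y)\le G(\lambda)$.*

*Proof:* Appendix D. □

It remains to eliminate very short jobs. Deleting them causes a loss of order $1/k$. With two moments they can instead be merged, because the worst-case shortage of a unit is affine in its capacity between consecutive half-integers. That property fails with three moments.

**Theorem 3.** *Let $\kappa\ge1$.*

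*(a) If $K=\lfloor(k-2)/10\rfloor\ge2$, then $\rho_2(k,\kappa)\le1+\dfrac{2\kappa}{K(K-1)}$.*

*(b) For every $Q$ and $k\ge3$, $\ 1-\dfrac1{\rho_Q(k,\kappa)}\le\dfrac{2(1+L)}{k-2}$.*

*(c) For every $Q\ge3$ and $k\ge2$, $\ 1-\dfrac1{\rho_Q(k,\kappa)}\ge\dfrac1{8k}$.*

*Consequently, for fixed $\kappa>1$ and $k\to\infty$,*

$$\rho_Q(k,\kappa)-1=\begin{cases}\Theta(k^{-2}),&Q\in\{1,2\},\\\Theta(k^{-1}),&Q\ge3.\end{cases}$$

*Proof:* Appendix E. □

The rosters that achieve these two rates keep $w$ unchanged and hire no additional nurses.

**Remark 1 (Endogenous pool attendance).** Suppose $\mathbb E[\tilde y_S]=g(y_S)$, with $g(n)/n$ nonincreasing. The upper bounds of Theorems 1–3 still hold against one pool. Our proofs turn any one-pool solution with $m\ge1$ nurses into a roster with every $y_S\le m$. Apply them with $A=1-g(m)/m$, so that $g(y_S)\ge(1-A)y_S$. Higher mean attendance cannot raise the worst-case cost: randomly replacing $\tilde y_S$ by zero lowers its mean without lowering $V$.

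## 4 Hard Cases: Practical Pool Structures

Call a roster *$\Delta$-local* if each unit shares a staffed pool with at most $\Delta$ other units. The chained pools of [1] are $2$-local, and disjoint pools of at most $k$ units are $(k-1)$-local. Let $Z^{\rm loc}_\Delta$ be the optimal cost over all $\Delta$-local rosters.

**Proposition 2.** *For every fixed $\Delta$, the supremum of $Z^{\rm loc}_\Delta/Z_\infty$ over instances with $Q=1$ and cost ratio at most $\kappa$ equals $\rho_1(1,\kappa)$.*

*Proof:* Appendix F. □

Thus these structures have exactly the worst case of no cross-training. Each nurse needs few skills, but a large unit may need many partners.

## 5 Optimal Pool Design with Training Costs

Suppose that qualifying one nurse for unit $j$ costs $t_j\ge0$. For $Q=1$ and fixed $w$, consider

$$\min_y\ Z(w,y)+\sum_Sy_S\sum_{j\in S}t_j\tag{4}$$

over all integer rosters. Take $\pi$ from Lemma 1. Build a network with a source, a sink, and two nodes $i^-,i^+$ for each request $i=(j,l)$ with $p_i>0$. Its arcs, all of capacity one, are:

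- source $\to i^-$, of cost $\gamma$, and $i^+\to$ sink, of cost $0$;
- $i^-\to i^+$, of cost $t_j-c_ip_i$;
- $i^+\to h^-$, of cost $c_ip_h$, whenever $c_i<c_h$ and $p_i\ge p_h$.

**Proposition 3.** *Decompose a minimum-cost integral flow of unrestricted value into paths. Hiring one nurse per path, trained for the units on that path, solves (4).*

*Proof:* Appendix F. □

The network has at most $2+2\sum_jd^U_j$ nodes, although (4) ranges over $2^J-1$ pools.

## 6 Numerical Illustration

The table gives upper bounds on the loss from Theorems 1 and 2(a), in percent and rounded up. They apply to whole nurses when $Q=1$, and to fractional rosters for every $Q$.

| $\kappa$ | $k=1$ | $k=4$ | $k=6$ | $k=10$ |
|---|---|---|---|---|
| $1.1$ | 4.77 | 0.52 | 0.19 | 0.06 |
| $2$ | 33.34 | 6.69 | 2.01 | 0.55 |
| $10/3$ | 53.85 | 18.60 | 4.86 | 1.21 |

The first and last rows correspond to the cost ranges $[1000,1100]$ and $[450,1500]$ used in [1]. In the first range, under Assumption 1, removing all cross-training costs less than 5%, apart from rounding. Any further worst-case saving from float pools comes from the attendance and availability of pool nurses.

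## 7 Conclusions

In DRNS, the number of skills needed for a given accuracy does not grow with the hospital. It is of order $\varepsilon^{-1/2}$ with one or two moments and of order $\varepsilon^{-1}$ with more. The change is caused by the indivisibility of nurses. These conclusions concern the robust objective, and flexibility may be worth more under a particular joint distribution. The exact ratios for $k\ge2$, and the optimal dependence on $\kappa$ for $Q\ge2$, remain open.

## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** Linear programming duality gives

$$V=\max_{0\le\alpha\le c}\Big\{\sum_j\alpha_j(\tilde d_j-\tilde w_j)-\sum_S\tilde y_S\max_{j\in S}\alpha_j\Big\}.$$

The formula also holds with $\tilde d_j-\tilde w_j$ replaced by $D_j=[\tilde d_j-\tilde w_j]_+$. It shows that $V$ is convex.

The maximand has increasing differences in every pair of coordinates of $(\alpha,\tilde d,-\tilde w,-\tilde y)$. Partial maximization over a box preserves supermodularity [11]. Hence $V$ is supermodular in $(\tilde d,-\tilde w,-\tilde y)$, and likewise in $(D,-\tilde y)$. Among laws with given marginals, the comonotone law maximizes the expectation of a supermodular function [10].

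Fix $\pi$, which determines the marginals of $D$. By convexity, we may replace each $\tilde y_S$ by a $\{0,y_S\}$-valued variable with the same conditional mean. In the comonotone law, driven by a uniform variable $U$, request $i$ is active when $U<\pi_i$ and all pool nurses are absent when $U<A$. Drawing $(\tilde w_j,\tilde d_j)$ conditionally on $D_j$ realizes this law in $\mathcal D(w,y)$, and its cost is (1).

Thus $\Phi(y,\pi)$ is the largest cost among laws with activity vector $\pi$. Mixing laws proves concavity. If $Q=1$, we may also move $\tilde d_j$ and $\tilde w_j$ to the endpoints of their supports. The resulting comonotone law of $(\tilde d,-\tilde w)$ does not depend on $y$. □

**Lemma 2.** Process the requests with $p_i>0$ in nonincreasing order of $p_i$. Give each to an idle nurse if there is one. Otherwise, let it replace the cheapest request currently held if it is strictly costlier, and discard it if not.

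After each step, the nurses hold the $m$ costliest requests seen, or all of them if there are fewer. Every set $\{i:p_i>u\}$ is a prefix of the order, so these assignments are optimal for all $u$. The requests held successively by one nurse form a ladder $\Lambda$, and she contributes $H(\Lambda)$. □

This argument applies to any set of requests with any nonnegative costs.

## Appendix B: Proof of Theorem 1

**Reduction to one ladder.** Define

$$C_k(\Lambda)=X(\Lambda)+\min\sum_\Gamma\big(\gamma-H(\Gamma)\big),$$

where the minimum is over families of disjoint subladders $\Gamma$ with at most $k$ requests each. Suppose that $\bar\rho\ge1$ and that every ladder with $c_n/c_1\le\kappa$ satisfies

$$C_k(\Lambda)\le\bar\rho\,\big(\gamma+B(\Lambda)\big).\tag{5}$$

Fix $w$, $\pi$ and a one-pool roster $y^m$ with $m$ nurses, and take the ladders of Lemma 2. Put

$$C_0=\sum_jc^w_jw_j+\sum_ic_i\pi_i-\sum_\Lambda X(\Lambda)\ge0.$$

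Then $\Phi(y^m,\pi)\ge C_0+\sum_\Lambda(\gamma+B(\Lambda))$. Hire one nurse for each subladder in each minimizing family. This $k$-skill roster $y$ satisfies

$$\Phi(y,\pi)\le C_0+\sum_\Lambda C_k(\Lambda)\le\bar\rho\,\Phi(y^m,\pi).\tag{6}$$

The requests of a ladder lie in distinct units, so every $y_S\le m$. By Lemma 1, (5) therefore implies $\rho_1(k,\kappa)\le\bar\rho$.

**Upper bound.** Write $x_i=c_ip_i$ and $q_i=c_{i-1}/c_i$. Then $B=\sum_{i\ge2}q_ix_i$ and $\prod_{i\ge2}q_i\ge1/\kappa$. For $r,t>0$, we have $\min\{x,t\}-rqx\le t[1-rq]_+$. Hence

$$\sum_i\min\{x_i,t\}\le rB+t+t\sum_{i\ge2}[1-rq_i]_+.\tag{7}$$

Take $t=\gamma$, so that the left side is $C_1(\Lambda)$, and let $r$ be the right side of (2). If the last sum vanishes, (5) follows. If it has $s\ge1$ positive terms, the arithmetic–geometric mean inequality gives

$$C_1(\Lambda)\le rB+\gamma\big(1+s-rs\kappa^{-1/s}\big)\le r(B+\gamma).$$

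**Lower bound.** Any ladder with $p_1\le1$ defines an instance with $w=0$ and $A=0$: unit $i$ has cost $c_i$ and a $\{0,1\}$-valued demand of mean $p_i$. A nurse in pool $S$ saves at most $H(S)$. Therefore, for every $Q$,

$$Z(0,y)\ge X+\sum_Sy_S\big(\gamma-H(S)\big),\qquad Z_\infty\le\gamma+B.\tag{8}$$

The *geometric ladder* has $q=\kappa^{-1/(n-1)}$, $p_i=q^{i-1}$ and $c_i=1/p_i$. It is the equal-revenue example familiar from pricing. Here $X=n$ and $B=(n-1)q$. With $\gamma=1$, (8) gives $Z_1/Z_\infty\ge n/(1+(n-1)q)$.

**The case $\kappa\le9$.** We must check that $g_n=\frac{n-1}n(1-\kappa^{-1/(n-1)})$ is largest at $n=2$. For $n=3$, the inequality $g_n\le g_2$ follows from $\kappa^{-1/2}\ge1/3$. For $n=4$, it follows from $\kappa^{-1/3}+\kappa^{-2/3}\ge1/2$. For $n\ge5$, we have $g_n\le L/5\le(1-e^{-L})/2=g_2$ on $[0,\ln9]$, by concavity and a check at the endpoints. □

## Appendix C: Proof of Theorem 2

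**Lemma 4.** *For $z\ge0$, let*
$$\psi(z)=\sup\sum_ha_h\Big[1-hz-\sum_{l\le h}a_l\Big]_+,$$
*where the supremum is over finite nonnegative sequences $a_1,a_2,\dots$. Then $z\psi(z)\le1/27$ and $\int_0^\infty\psi\le1/9$.*

*Proof:* The positive brackets form an initial segment, so the positive parts can be dropped without changing the supremum. The objective becomes

$$\sum_ha_h(1-hz)-\tfrac12\Big(\sum_ha_h\Big)^2-\tfrac12\sum_ha_h^2.$$

In particular, $\psi$ is convex. For any real $s$, use $-\frac12(\sum a_h)^2\le\frac12s^2-s\sum a_h$ and maximize over each $a_h$ to obtain

$$\psi(z)\le\tfrac12s^2+\tfrac12\sum_{h\ge1}[1-s-hz]_+^2.$$

Taking $s=0$ gives $\psi=0$ on $[1,\infty)$, and taking $s=1$ gives $\psi(0)\le1/2$. The remaining bounds are:

| Range | Choice | Bound on $\psi$ | Integral of the bound |
|---|---|---|---|
| $[1/3,1]$ | $s=(1-z)/2$ | $(1-z)^2/4$ | $2/81$ |
| $[1/6,1/3]$ | $s=2/3-z$ | $1/3-z+z^2$ | $2/81$ |
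| $[0,1/6]$ | convexity | $1/2-11z/6$ | $25/432$ |

On these ranges, $z\psi(z)$ is at most $1/27$, $\ 1/27+(z-1/3)^3$ and $3/88$, respectively. The integrals sum to $139/1296<1/9$. □

**Part (a).** Take a ladder with $n\ge2$; the case $n=1$ is trivial. Set $K=k-1$, $\sigma=K/(2L)$ and $\beta=K/(2B)$. For $i\ge2$, let

$$a_i=\sigma\ln(c_i/c_{i-1}),\qquad\tau_i=a_i+\beta c_{i-1}p_i.$$

Then $\sum_i\tau_i\le K$. Place half-open intervals of lengths $\tau_2,\dots,\tau_n$ end to end, and overlay a uniformly shifted copy of $\mathbb Z$. Let $\Gamma$ contain request $1$ and every request whose interval is hit. Then $|\Gamma|\le k$.

For $u\in(p_{j+1},p_j)$, requests $1,\dots,j$ are active. The expected loss from using $\Gamma$ instead of $\Lambda$ is

$$\ell(u)=\sum_{i=2}^j(c_i-c_{i-1})\,[1-\tau_i-\dots-\tau_j]_+.$$

Put $b=\beta e^{-1/\sigma}$. If the $i$th bracket is positive, then $c_{i-1}>e^{-1/\sigma}c_j$. Hence $\tau_l\ge a_l+bc_ju$ for $i\le l\le j$. Also $c_i-c_{i-1}\le c_ja_i/\sigma$. Reading the indices backward from $j$ gives $\ell(u)\le(c_j/\sigma)\psi(bc_ju)$.

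Let $\Psi(z)=\int_0^z\psi$. Integrating over $u$ and regrouping yields

$$\mathbb E[H(\Lambda)-H(\Gamma)]\le\frac1{\sigma b}\Big(\Psi(bc_1p_1)+\sum_{j\ge2}\big[\Psi(bc_jp_j)-\Psi(bc_{j-1}p_j)\big]\Big).$$

By Lemma 4, the first term in parentheses is at most $1/9$, and the $j$th difference is at most $\ln(c_j/c_{j-1})/27$. Moreover, $1/(\sigma b)=4LB\kappa^{2/K}/K^2$. So some $\Gamma$ satisfies

$$C_k(\Lambda)\le\gamma+B+H(\Lambda)-H(\Gamma)\le\gamma+B+\frac4{27}\kappa^{2/K}\frac{L(L+3)}{K^2}B,$$

which gives (5).

**Part (b).** Put $t=\gamma/k$. Split the $N$ requests with $x_i>t$ into $\lceil N/k\rceil$ subladders of size at most $k$. Their wages total at most $(N+k-1)t$. Their $B$-values total at most $B(\Lambda)$, since a predecessor of $i$ costs at most $c_{i-1}$. Thus

$$C_k(\Lambda)\le(k-1)t+\sum_i\min\{x_i,t\}+B.$$

At most $L/\ln r=kr$ indices $i\ge2$ have $q_i<1/r$. Now (7) gives $C_k(\Lambda)\le(1+r)(\gamma+B)$.

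**Lower bounds.** Let $n>k$, and suppose that each rectangle $(c_{i-1},c_i]\times(p_{i+1},p_i]$ has area at least $\omega>0$. Only request $i$ covers this rectangle, so $H(S)\le H(\Lambda)-(n-|S|)\omega$. Choose $\gamma=H(\Lambda)-(n-k)\omega>0$. Then $\gamma-H(S)\ge(k-|S|)\omega$.

By (8), every roster averaging at most $k$ skills costs at least $X$, while $Z_\infty\le X-(n-k)\omega$. Write $\rho=\rho_Q(k,\kappa)$. The geometric ladder gives

$$1-1/\rho\ge(1-k/n)\big(1-\kappa^{-1/(n-1)}\big)^2.\tag{9}$$

Next take $\delta=\min\{L,1\}$, $n=2k$, $c_i=1+\delta(i-1)/(n-1)$ and $p_i=(n+1-i)/n$. Here $\omega=\delta/(n(n-1))$ and $X=(n+1)(3+\delta)/6$, so

$$1-1/\rho\ge3\delta/(16k^2).\tag{10}$$

**Parts (c) and (d).** For $k\ge L$, the lower bound follows from (10) and from (9) with $n=2k$. The upper bound follows from (a). When $k=1$, it follows from $\rho_1(1,\kappa)\le\kappa$.

For $\theta=L/k\ge1$, (9) with $n=2k$ bounds $\rho-1$ below by a positive constant. If $\theta>1$, taking $n=1+\lfloor L/\ln\theta\rfloor$ gives

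$$1/\rho\le k/n+2\kappa^{-1/(n-1)}\le(2+\ln\theta)/\theta.$$

In (b), $r\asymp\theta/\ln(e\theta)$, and $r\sim\theta/\ln\theta$ as $\theta\to\infty$. This proves (c) and the second limit in (d). The first limit follows from (a) and from (9) with $n=\lceil3k/2\rceil$. □

## Appendix D: Proof of Lemma 3

**Scheduling.** We first schedule the positive jobs on $m$ machines, with at most two pieces per job. Job $i$ receives time $\lambda_i$ before time $c_i$ and never runs on two machines at once. The construction is essentially Sahni's [16], and we verify it for completeness.

Insert jobs in order of deadline, keeping each machine $h$ busy on an initial interval $[0,M_h]$. Let $N(t)$ be the left side of (3), summed over the jobs not yet inserted. We maintain

$$N(t)\le\sum_h[t-M_h]_+\qquad\forall t\ge0.\tag{11}$$

Let the next job have deadline $c$ and length $c-\theta>0$. All loads are at most $c$. By (11), some load is at most $\theta$; let $M$ be the largest such load. Let $M'$ be the smallest load above $\theta$, or $c$ if there is none. Put $M''=M+M'-\theta\le M'$. Run the job during $[M,M'']$ on a machine of load $M$, and during $[M',c]$ on a machine of load $M'$. The second piece may be empty.

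For $t\notin(M,M')$, both sides of (11) fall equally. On $[M,M']$, let $E(t)$ be the new $N(t)$ minus the new terms $[t-M_h]_+$ of all machines except the first. None of those loads, and no remaining deadline, lies in $(M,M')$. Hence $E$ is convex with integer slopes, $E(M)\le0$, and $E(M')\le M'-M''$. If $E(t)>0$, its slope on $[t,M']$ is at least one, so $E(t)\le t-M''$. Thus (11) is preserved.

**Balancing.** The machines now average at most $k-2$ pieces. We fix them one at a time, as in the alias method for sampling, while preserving this bound on the average of the unfixed machines.

Suppose an unfixed machine has more than $k$ pieces. Choose another unfixed machine with at most $k-2$. Count the first machine's starts before $t$ together with the second machine's starts at or after $t$. As $t$ increases, this count goes from at most $k-2$ to more than $k$ in steps of at most one. Choose $t$ where it equals $k-1$, and exchange the two machines' work from time $t$ onward.

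Each machine gains at most one further piece from the cut. The first now has at most $k$ pieces, and we fix it. The total on unfixed machines falls by at least $k-2$, as required. Eventually every machine has at most $k$ pieces.

**The roster.** For each used machine, hire a nurse trained for the units of its jobs. The sets of requests that can be filled simultaneously form a transversal matroid. Jobs running at a common time $t$ are independent in it and, for almost every $t$, have $c_i>t$. The greedy formula gives

$$\operatorname{sav}_y(T)=\int_0^\infty\operatorname{rank}\{i\in T:c_i>t\}\,dt\ge\sum_{i\in T}\lambda_i.$$

The integral in (1) is therefore at least $\sum_i\lambda_ip_i\ge\sum_i\lambda_i(\pi_i-A)$. Hence $Z(w,y)\le G(\lambda)$. □

## Appendix E: Proof of Theorem 3

**Lemma 5.** *If $Q=2$, the function $h_j(v)=\sup\mathbb E[\tilde d_j-\tilde w_j-v]_+$ is affine on $[0,1/2]$.*

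*Proof:* Drop the index $j$, and let $F(t)=\sup\mathbb E[\tilde d-t]_+$. This function is convex and piecewise linear. We first show that its breakpoints lie in $\frac12\mathbb Z$.

At a noninteger breakpoint $t$, two optimal marginals give different probabilities to $\{\tilde d>t\}$. The union of their supports meets both sides of $t$. It has at least four points, because two moments determine a law on three points. By duality, a polynomial $P$ of degree at most two majorizes $[x-t]_+$ on the demand support, with equality on this union.

Three contacts on one side of $t$ would force $P$ to equal that linear branch, which violates majorization on the other side. So the contacts are $i<i'<t<l<l'$, and

$$P(x)=a(x-i)(x-i'),\qquad P(x)-(x-t)=a(x-l)(x-l').$$

Since $P(l)>0$, we have $a>0$. Majorization then forces $i'=i+1$ and $l'=l+1$. The two products agree at $x=(i+l+1)/2$, so $t=(i+l+1)/2$.

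If $w=0$, we are done. Otherwise, by convexity we may take $\tilde w\in\{0,w\}$, with absence probability $b=1-f(w)/w$. For given marginals, the largest value of $\mathbb E[Y_1+Y_2]_+$ is $\inf_s\{\mathbb E[Y_1-s]_++\mathbb E[Y_2+s]_+\}$ [19]. Take $Y_1=\tilde d-v$ and $Y_2=-\tilde w$, for which $s\in[0,w]$ suffices. The minimax theorem gives

$$h(v)=\min_{v\le t\le v+w}\{F(t)+bt\}-bv.$$

The convex function $F(t)+bt$ has a minimizer $t^*\in\frac12\mathbb Z$ on $[0,w+1]$. Throughout $0\le v\le1/2$, an optimal $t$ is $v$ if $t^*=0$, is $t^*$ if $0<t^*\le w$, and is $v+w$ otherwise. In each case, $h$ is affine. □

**A common step.** Fix $w$ and a one-pool roster with $m\ge1$ nurses and cost $Z$; the case $m=0$ is trivial. Choose deadlines $0\le e\le c$. Let $\bar p$ be an upper bound on $p_i$ over all $\pi\in\Pi$ and all requests with $e_i<c_i$. We claim that some $\lambda$ fits $e$ and satisfies

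$$G(\lambda)\le Z+m\bar p\max_i(c_i-e_i).\tag{12}$$

For a given $\pi$, apply Lemma 2 with costs $e$. Set $\lambda_i=e_i-e_{i-1}$ along each ladder, and $\lambda_i=0$ elsewhere. This vector fits $e$, since the intervals of a ladder have disjoint interiors. The sum $\sum_i\lambda_i(\pi_i-A)$ is the one-pool saving under costs $e$. It falls short of the saving under costs $c$ only at levels $u<\bar p$, and there by at most $m\max_i(c_i-e_i)$.

The vectors that fit $e$ form a compact convex set, and the expression maximized in $G$ is affine in each of $\lambda$ and $\pi$. The minimax theorem proves (12).

**Part (a).** Put $\delta=c_{\max}/K$. Rank the requests by $\max_{\pi\in\Pi}p_i$, and call the first $Km$ *frequent* (all of them, if there are fewer). Let $\bar p$ be the largest ranking value among the other requests, or zero if there are none.

Suppose $\bar p>0$. In each unit with a frequent request, choose the law that maximizes the probability of its highest frequent level. All $Km$ frequent requests then have $p_i\ge\bar p$. Only $m$ can be filled at once, so $Z\ge\bar p(K-1)mc_{\min}$.

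Set $e_i=c_i$ for frequent requests and $e_i=\delta[\lfloor c_i/\delta\rfloor-1]_+$ for the others. Since $c_i-e_i\le2\delta$, (12) gives

$$G(\lambda)\le\Big(1+\frac{2\kappa}{K(K-1)}\Big)Z.$$

Call a nonfrequent request *short* if $0<\lambda_i<\delta$. It has $e_i\ge\delta$ and $c_i\ge e_i+\delta$. We modify $\lambda$ in two stages without increasing $G$.

1. Within each unit, transfer length from higher short requests to lower ones, stopping when a length reaches $0$ or $\delta$. Continue until the unit has at most one short request. This does not increase $G$, because lower levels are at least as likely to be active.
2. Call a unit *light* if it has no frequent request and its only positive entry is short. Move that entry to level one. If its length is $s$, the unit contributes $c_jh_j(s/c_j)+As$ to $G$. This is affine on $[0,\delta]$ by Lemma 5, since $c_j\ge2\delta$. Given two light units with the same $e_i$, transfer length in a direction that does not increase $G$, until one length reaches $0$ or $\delta$. Continue until each value of $e_i$ has at most one light unit.

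The new vector fits the deadlines $c$. Indeed, the modified entries with a common deadline $e$ keep their total length. Their old intervals lay in $[0,e]$, and their new intervals $[c_i-\lambda_i,c_i]$ lie in $[e,\infty)$. All other intervals move weakly to the right.

It remains to count positive entries. At most $Km$ are frequent. The total length is at most $mc_{\max}$, so at most $Km$ have length $\delta$ or more. The units containing an entry of either kind, or any frequent request, have at most $2Km$ short entries. At most $K$ light units remain. The total is at most $5Km\le(k-2)m/2$, and Lemma 3 applies.

**Part (b).** Let $\varepsilon=2(1+L)/(k-2)$; we may assume $\varepsilon<1$. Take $e=c$ in (12), so that $G(\lambda)\le Z$. Schedule $\lambda$ as in Appendix D. A job running at time $t$ has $c_i\ge\max\{t,c_{\min}\}$. Hence

$$\sum_i\frac{\lambda_i}{c_i}\le m\int_0^{c_{\max}}\frac{dt}{\max\{t,c_{\min}\}}\le m(1+L).$$

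Replace every $\lambda_i\le\varepsilon c_i$ by zero. This multiplies $G$ by at most $1/(1-\varepsilon)$ and leaves at most $m(1+L)/\varepsilon=(k-2)m/2$ positive entries. Lemma 3 completes the proof.

**Part (c).** Let $n=2k$ and $R=2n(Q-2)-Q$. Take $n$ units with $c_j=1$ and $A=0$. Each has $R$ fixed, costless unit nurses who always attend. Its net demand $x_j=\tilde d_j-R$ takes integer values in $[-R,2]$. Define

$$P(x)=a(x+1)(x+2)\prod_{s=0}^{Q-3}(x+R-s),$$

with $a>0$ chosen so that $P(1)=1-1/n$. Since

$$\frac{P(2)}{P(1)}=\frac{2(R+2)}{R-Q+4}=\frac{2n-1}{n-1},$$

we have $P(2)=2-1/n$. Thus $P$ has degree $Q$ and majorizes $[x-1/n]_+$ on the support.

The $Q$ distinct roots of $P$, together with $1$ and $2$, are $Q+2$ points. The divided difference on these points has weights of alternating sign and annihilates polynomials of degree at most $Q$. Normalizing its two sign classes gives laws $\nu,\nu'$ with the same first $Q$ moments. Prescribe these moments in every unit.

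The only positive atom of $\nu$ is $1$, with mass $\eta>0$. The only positive atom of $\nu'$ is $2$, with mass $\eta'>0$. Equating the expectations of $P$ gives $\eta(1-1/n)=\eta'(2-1/n)$. Therefore $\eta'<\eta/2$ and $\eta-2\eta'=(\eta-\eta')/n$.

Set $\gamma=(\eta+\eta')/2$. With one fully flexible nurse, $V\le\sum_j[x_j-1/n]_+\le\sum_jP(x_j)$. Hence

$$Z_\infty\le\gamma+(n-1)\eta\le n\eta-\eta/4.$$

A $k$-skill roster with $m$ nurses reaches $s\le km$ units. Give those units one common draw from $\nu'$, and give the others the law $\nu$. The cost is at least

$$\gamma m+(n-s)\eta+(2s-m)\eta'=n\eta+(\eta-\eta')\Big(\frac m2-\frac sn\Big)\ge n\eta.$$

Thus $1-Z_\infty/Z_k\ge1/(8k)$. The final assertion of the theorem follows from (a)–(c), Theorem 2(a) and (10). □

## Appendix F: Proofs of Propositions 1–3

**Proposition 1.** The proof of Lemma 1 applies to real $y$, with fractional assignments. The function $\Phi$ is continuous, convex in $y$ and concave in $\pi$. Fix an optimal one-pool solution $(w,y^m)$, and let $Y$ be the box of fractional $k$-skill rosters with every $y_S\le m$. The minimax theorem and (6) give

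$$\min_{y\in Y}\max_{\pi\in\Pi}\Phi(y,\pi)=\max_{\pi\in\Pi}\min_{y\in Y}\Phi(y,\pi)\le\bar\rho Z_\infty.$$

For $k=1$, round the $J$ pool sizes up. □

**Proposition 2.** The upper bound holds because $1$-skill rosters are $\Delta$-local.

For the lower bound, take a geometric ladder attaining (2), with $\gamma=1$, $w=0$ and $A=0$. Fix an integer $M\ge2$. Replace request $i$ by a class of $M^{i-1}$ units. Each has cost $c_i$, demand support $[0,M^{n-i}]$ and mean demand $p_iM^{n-i}$. The worst-case requests form $N=M^{n-1}$ copies of the ladder, so $Z_\infty\le N(1+(n-1)q)$.

Given a $\Delta$-local roster, delete the requests of every unit that shares a staffed pool with a unit of a lower class. This cannot increase the cost. Class $i$ loses at most $\Delta\sum_{l<i}M^{l-1}$ units, a fraction of at most $\Delta/(M-1)$.

Each pool now reaches requests of only one class, so each nurse saves at most $c_ip_i=\gamma$. The cost is therefore at least $nN(1-\Delta/(M-1))$. Let $M\to\infty$. □

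**Proposition 3.** The network is acyclic, and its integral flows correspond to families of disjoint ladders. The path of $\Lambda$ costs $\gamma-H(\Lambda)$ plus the training costs of its units. Put $C=\sum_jc^w_jw_j+\sum_ic_i\pi_i$. By (1), the roster obtained from a flow has objective (4) at most $C$ plus the flow cost.

Conversely, take any roster with $m$ nurses, of whom $n_j$ are qualified for unit $j$. We may assume that it fills only requests $(j,l)$ with $l\le n_j$, because lower levels are active whenever higher ones are. Its savings are at most those of $m$ fully flexible nurses restricted to these requests.

By Lemma 2, at most $m$ disjoint ladders attain the latter savings. They contain at most $n_j$ requests of unit $j$, so they need no more wages or training. Thus $C$ plus the cost of their flow is at most the objective of the given roster. □

## References

1. M. Ryu and R. Jiang. Nurse staffing under absenteeism: A distributionally robust optimization approach. arXiv:1909.09875; *Manufacturing & Service Operations Management*, 2025.
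2. W. C. Jordan and S. C. Graves. Principles on the benefits of manufacturing process flexibility. *Management Science* 41, 1995.
3. M. C. Chou, G. A. Chua, C.-P. Teo and H. Zheng. Design for process flexibility: Efficiency of the long chain and sparse structure. *Operations Research* 58, 2010.
4. X. Chen, J. Zhang and Y. Zhou. Optimal sparse designs for process flexibility via probabilistic expanders. *Operations Research* 63, 2015.
5. X. Chen, T. Ma, J. Zhang and Y. Zhou. Optimal design of process flexibility for general production systems. *Operations Research* 67, 2019.
6. D. Simchi-Levi and Y. Wei. Worst-case analysis of process flexibility designs. *Operations Research* 63, 2015.
7. S. Wang, X. Wang and J. Zhang. Robust optimization approach to process flexibility designs with contribution margin differentials. *Manufacturing & Service Operations Management* 24, 2022.
8. A. Bassamboo, R. S. Randhawa and J. A. Van Mieghem. Optimal flexibility configurations in newsvendor networks: Going beyond chaining and pairing. *Management Science* 56, 2010.
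9. J. A. Van Mieghem. Investment strategies for flexible resources. *Management Science* 44, 1998.
10. A. H. Tchen. Inequalities for distributions with given marginals. *Annals of Probability* 8, 1980.
11. D. M. Topkis. *Supermodularity and Complementarity*. Princeton University Press, 1998.
12. S. Agrawal, Y. Ding, A. Saberi and Y. Ye. Correlation robust stochastic optimization. *SODA*, 2010.
13. D. Z. Long, J. Qi and A. Zhang. Supermodularity in two-stage distributionally robust optimization. *Management Science* 70, 2024.
14. W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics* 20, 1949.
15. W. A. Horn. Some simple scheduling algorithms. *Naval Research Logistics Quarterly* 21, 1974.
16. S. Sahni. Preemptive scheduling with due dates. *Operations Research* 27, 1979.
17. H. Scarf. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, 1958.
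18. G. B. Dantzig and D. R. Fulkerson. Minimizing the number of tankers to meet a fixed schedule. *Naval Research Logistics Quarterly* 1, 1954.
19. I. Meilijson and A. Nádas. Convex majorization with an application to the length of critical paths. *Journal of Applied Probability* 16, 1979.
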